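# The Itô formula for forward integrals with one Malliavin derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward integral $\int u\,d^-W$ of an anticipating process exists once $u$ has one Malliavin derivative with a trace on the diagonal. The known Itô formulae for general anticipating $u$ ask for a second derivative. We remove it. We first prove that the indefinite Skorohod integral of every $u\in L^2([0,T];\mathbb D^{1,p})$, $p>2$, has iterated integrals, and hence a canonical rough path lift. The key is a dimension-free bilinear inequality on Gaussian space. When $u$ also has a forward trace, we deduce the Itô formula for functions with locally Hölder second derivatives. The initial value and the finite variation drift may anticipate arbitrarily. Class $C^2$ suffices if $u$ has some Hölder regularity in time in the same norm. For these integrands we solve the wealth equation of an insider, and nonlinear forward equations with $C_b^3$ vector fields, uniquely among controlled processes. Two examples show that the formula can fail for $x^2$ if one derivative is replaced by any lower order, or if the trace condition is replaced by forward integrability alone.

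## 1. Introduction

An insider's portfolio is not adapted to the Brownian motion $W$ that drives the market, and $W$ need not be a semimartingale in her filtration. Her gains are therefore modelled by the forward integral of Russo and Vallois [18]; see [4, 6, 12]. To solve the wealth equation, one applies to $X_t=X_0+\int_0^tu_s\,d^-W_s+A_t$ the formula

$$f(X_t)=f(X_0)+\int_0^tf'(X_s)u_s\,d^-W_s+\int_0^tf'(X_s)\,dA_s+\frac12\int_0^tf''(X_s)u_s^2\,ds.\tag{1.1}$$

This formula is often stated for every forward integrable $u$, as in [6, Chapter 8] and [7, Theorem 2.2]. What Russo and Vallois [19] prove is a formula containing $\int f'(X)\,d^-X$, for $X$ of finite quadratic variation. Replacing $d^-X$ by $u\,d^-W+dA$ is a further step, and it needs justification.

In their study of robust portfolios for an insider, Yu and Cheng [21] looked for verifiable conditions in Malliavin calculus. They construct the forward integral from one derivative of $u$ and a trace. For (1.1), however, they require two derivatives of $u$, and one derivative of the trace, of the drift and of $X_0$. Their admissible portfolios inherit these conditions.

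The second derivative goes back to Nualart and Pardoux [15]; see also [14, Section 3.2] and [17]. The usual proof differentiates $X$, and $DX$ contains the Skorohod integral of $Du$. Alòs and Nualart [1] dispense with it only when both directions of differentiation lie in the past. Tudor [20] obtains a formula of a different kind, along auxiliary martingales rather than along the path of $X$. Rough paths were applied to anticipating equations by Coutin, Friz and Victoir [5], who extended [16] to arbitrary random initial values and time-independent random vector fields; see also [10]. There the iterated integrals of the driver are already available. To our knowledge, they have not been constructed for Skorohod integrals with one derivative.

Our contributions are the following. Throughout, $p>2$.

- We bound the iterated sums of two Skorohod integrals in $L^{p/2}$, uniformly in the partition, using one derivative of each integrand (Theorem 2.2). Hence every $u\in L^2([0,T];\mathbb D^{1,p})$ defines a rough path (Theorem 2.3).

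- If $u$ also has a forward trace, we prove (1.1) in any dimension, for $f$ with locally Hölder second derivatives (Theorem 2.8). No differentiability of the trace, of $X_0$ or of $A$ is needed. Class $C^2$ suffices under a weak time regularity of $u$ (Proposition 2.9).

- For such $u$ we solve the insider's wealth equation, and nonlinear forward equations with $C_b^3$ vector fields, uniquely among controlled processes (Corollary 3.1 and Theorem 2.10). The resulting class of portfolios is stable under position limits.

- We show that the order of differentiability cannot be lowered, and that forward integrability cannot replace the trace condition (Theorem 4.1). In particular, (1.1) is false for general forward integrable $u$.

The new ingredient is Theorem 2.2. Its proof is a paraproduct argument with martingale square functions, in the spirit of [2, 3]. The passage from iterated integrals to calculus uses the controlled paths of Gubinelli [11] and the idea of good approximating sequences from [5].

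Section 2 states the results on the Skorohod and forward integrals. Section 3 treats the insider, Section 4 gives the counterexamples, and Section 5 concludes. Auxiliary results are in Appendix A and the main proofs in Appendix B.

## 2. The forward integral with one Malliavin derivative

### 2.1. Basic notions

Let $W$ be a $d$-dimensional Brownian motion on $\mathbb R_+$, with natural filtration $(\mathcal F_t)$. The probability space may carry further randomness. Put $H=L^2(\mathbb R_+;\mathbb R^d)$. We write $D$, $\delta$ and $\mathbb D^{k,p}$ for the Malliavin derivative, the Skorohod integral and the Sobolev spaces [14], with $\|F\|_{1,p}=\|F\|_p+\|DF\|_p$. Tensors carry the Hilbert–Schmidt norm.

For a separable Hilbert space $E$ and $1<\ell<\infty$, Meyer's inequality [14, Section 1.5] states that

$$\|\delta(U)\|_\ell\le C_\ell\big(\|U\|_\ell+\|DU\|_\ell\big),\qquad U\in\mathbb D^{1,\ell}(H\otimes E),\tag{2.1}$$

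with $C_\ell$ independent of $H$ and $E$.

Fix $T>0$ and $p>2$. Processes on $[0,T]$ are extended by zero.

**Definition 2.1.** Let $\mathcal K^p=L^2(\mathbb R_+;\mathbb D^{1,p}(\mathbb R^{m\times d}))$, with $\|u\|_{\mathcal K}^2=\int\|u_t\|_{1,p}^2\,dt$. We write $u\in\mathcal K^p_{\rm loc}$ if there are events $\Omega_n\uparrow\Omega$ and processes $u^n\in\mathcal K^p$ with $u=u^n$ on $\Omega_n$.

This space contains $\mathcal L^{1,p}=L^p([0,T];\mathbb D^{1,p})$. By (2.1) and Minkowski's inequality,

$$\|\delta(u)\|_p\le C\|u\|_{\mathcal K},\tag{2.2}$$

where $\delta$ acts on each row. For a path $x$ put $x_{s,t}=x_t-x_s$. For a two-parameter function $\Xi$, let $[\Xi]_q$ be the supremum of $(\sum|\Xi_{s,t}|^q)^{1/q}$ over partitions of $[0,T]$. For a path, $[x]_q$ refers to its increments.

### 2.2. The Skorohod integral

For $u\in\mathcal K^p$ and $\varepsilon>0$ put

$$S^u_t=\delta(u1_{[0,t]}),\qquad S^{u,\varepsilon}_t=\frac1\varepsilon\int_0^t\delta(u_s1_{(s,s+\varepsilon]})\,ds.$$

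By (2.2) and Kolmogorov's criterion in the clock $\|u1_{[0,t]}\|_{\mathcal K}^2$, the process $S^u$ has a continuous version.

**Theorem 2.2.** *Let $m=1$ and $u,v\in\mathcal K^p$. For every partition $0=t_0<\dots<t_n$, with $I_k=(t_{k-1},t_k]$,*

$$\Big\|\sum_{k<l}\delta(u1_{I_k})\,\delta(v1_{I_l})\Big\|_{p/2}\le C_p\|u\|_{\mathcal K}\|v\|_{\mathcal K}.$$

*The constant depends only on $p$.*

**Theorem 2.3.** *Let $u,v\in\mathcal K^p$ be processes on $[0,T]$, and let $2<q<p\wedge3$. There is a continuous random field $\mathbb S^{u,v}_{s,t}$, $0\le s\le t\le T$, with the following properties.*

*(i) For fixed $s<t$, it is the limit in $L^{p/2}$ of $\sum_{[r,r']}S^u_{s,r}\otimes S^v_{r,r'}$ along any deterministic partitions of $[s,t]$ with mesh tending to zero.*

*(ii) Almost surely, for $s\le r\le t$,*

$$\mathbb S^{u,v}_{s,t}-\mathbb S^{u,v}_{s,r}-\mathbb S^{u,v}_{r,t}=S^u_{s,r}\otimes S^v_{r,t},$$

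$$S^u_{s,t}\otimes S^v_{s,t}=\mathbb S^{u,v}_{s,t}+(\mathbb S^{v,u}_{s,t})^\top+\int_s^tu_rv_r^\top dr.$$

*(iii) We have $\big\|[S^v]_q\big\|_q\le C\|v\|_{\mathcal K}$ and $\big\|[\mathbb S^{u,v}]_{q/2}\big\|_{q/2}\le C\|u\|_{\mathcal K}\|v\|_{\mathcal K}$.*

*(iv) The processes $S^{v,\varepsilon}$ and $\mathbb S^{u,v,\varepsilon}_{s,t}=\int_s^tS^u_{s,r}\otimes dS^{v,\varepsilon}_r$ satisfy the same bounds uniformly in $\varepsilon$. As $\varepsilon\to0$, they converge in these norms to $S^v$ and $\mathbb S^{u,v}$.*

Thus $\mathbf S^u=(S^u,\mathbb S^{u,u})$ is a rough path of finite $q$-variation for every $q>2$, and it depends continuously on $u$. Since $D$ and $\delta$ are local [14, Section 1.3], these objects are also defined for $u\in\mathcal K^p_{\rm loc}$. The convergence in (iv) then holds in probability.

### 2.3. The forward integral

A process $u$ with square integrable paths is *forward integrable* if $\varepsilon^{-1}\int_0^tu_sW_{s,s+\varepsilon}\,ds$ converges uniformly on $[0,T]$ in probability. The limit is $\int_0^tu\,d^-W$. Stopping $W$ at $T$, as in [21], gives the same notion.

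For $u\in\mathcal K^p_{\rm loc}$, the rule $\delta(Fh)=FW(h)-\langle DF,h\rangle$ gives

$$\frac1\varepsilon\int_0^tu_sW_{s,s+\varepsilon}\,ds=S^{u,\varepsilon}_t+\int_0^t(D^\varepsilon u)_s\,ds,\qquad(D^\varepsilon u)_s=\frac1\varepsilon\int_s^{s+\varepsilon}\sum_{j=1}^dD^j_ru^{\cdot j}_s\,dr.\tag{2.3}$$

**Definition 2.4.** The process $u$ has the *forward trace* $D^-u$ if $\int_0^T|D^\varepsilon u-D^-u|\,ds\to0$ in probability.

**Remark 2.5.** Adapted processes have trace zero. In [14, 21], $u$ is a functional of $W|_{[0,T]}$ and is taken in the class $\mathcal L^{1,2,1-}$, defined by

$$\int_0^T\sup_{(r-\varepsilon)\vee0\le s<r}\mathbb E|D_ru_s-(D^-u)_r|\,dr\to0.$$

This implies Definition 2.4, by Fubini's theorem and the continuity of translations in $L^1$.

**Definition 2.6.** A continuous process $Y$ is *controlled* by $S^u$ if there are a continuous process $Y'$ and numbers $\gamma\in[1,\infty)$, $\varrho\in[1,2)$ such that, almost surely,

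$$[Y']_\gamma<\infty,\qquad[R^Y]_\varrho<\infty,\qquad\text{where }R^Y_{s,t}=Y_{s,t}-Y'_sS^u_{s,t}.$$

This is a condition on paths, with no adaptedness or Malliavin regularity. For a controlled $Y$ with values in $\mathbb R^{n\times m}$, the rough integral $\int Yd\mathbf S^u$ is the limit of the sums of $Y_sS^u_{s,t}+Y'_s\mathbb S^{u,u}_{s,t}$ (Lemma A.3).

**Proposition 2.7.** *Let $u\in\mathcal K^p_{\rm loc}$ have a forward trace, and let $Y$ be controlled by $S^u$. Then $Yu$ is forward integrable, and*

$$\int_0^tY_su_s\,d^-W_s=\int_0^tY\,d\mathbf S^u+\int_0^tY_s(D^-u)_s\,ds.$$

*This process is controlled by $S^u$ with derivative $Y$. Its remainder has finite $q/2$-variation for every $q>2$.*

**Theorem 2.8 (Itô formula).** *Let $u\in\mathcal K^p_{\rm loc}$ have a forward trace. Let $\sigma=Yu$, where $Y$ is controlled by $S^u$; for instance, $\sigma=u$. Let $X_0$ be any random vector and $A$ any continuous process of finite variation with $A_0=0$. Put*

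$$X_t=X_0+\int_0^t\sigma_s\,d^-W_s+A_t.$$

*Suppose that $f\in C^2(\mathbb R^n)$ and that $\nabla^2f$ is locally $\alpha$-Hölder for some $\alpha>0$. Then $\nabla f(X)\sigma$ is forward integrable and, almost surely for all $t\le T$,*

$$f(X_t)=f(X_0)+\int_0^t\nabla f(X_s)\sigma_s\,d^-W_s+\int_0^t\nabla f(X_s)\,dA_s+\frac12\int_0^t\operatorname{tr}\big(\nabla^2f(X_s)\sigma_s\sigma_s^\top\big)ds.$$

The new integrand $\nabla f(X)\sigma$ is again a controlled process times $u$. So the formula can be iterated without losing derivatives.

**Proposition 2.9.** *In Theorem 2.8, suppose that $\sigma=u\in\mathcal K^p$ and that $\|u_{\cdot+h}-u\|_{\mathcal K}=O(h^\eta)$ for some $\eta>0$. Then the conclusion holds for every $f\in C^2(\mathbb R^n)$.*

**Theorem 2.10.** *Let $u$ and $A$ be as in Theorem 2.8, with $A$ valued in $\mathbb R^m$. Let $\xi$ be any random vector in $\mathbb R^n$, and let $F:\mathbb R^n\to\mathbb R^{n\times m}$ be a random field that is almost surely of class $C^3_b$. Then the equation*

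$$Y_t=\xi+\int_0^tF(Y_s)u_s\,d^-W_s+\int_0^tF(Y_s)\,dA_s$$

*has exactly one solution controlled by $S^u$, up to indistinguishability.*

A drift $b(Y)\,dt$ is included by adding a zero row to $u$ and the coordinate $t$ to $A$.

## 3. The wealth equation of an insider

Take $d=m=1$. In the market of [21], the interest rate is $r$ and the volatility is $\sigma$. The mean return $\mu(t,\pi_t)$ may depend on the proportion $\pi$ held in the stock. The wealth satisfies

$$dX_t=b_tX_t\,dt+u_tX_t\,d^-W_t,\qquad u=\sigma\pi,\quad b=r+(\mu(\cdot,\pi)-r)\pi.\tag{3.1}$$

**Corollary 3.1.** *Suppose that $u\in\mathcal K^p_{\rm loc}$ has a forward trace and that $b$ has integrable paths. Then the only solution of (3.1) controlled by $S^u$ is*

$$X_t=X_0e^{L_t},\qquad L_t=\int_0^t\big(b_s-\tfrac12u_s^2\big)ds+\int_0^tu_s\,d^-W_s.$$

*Proof.* Theorem 2.8, applied to $(X_0,L)$ and $f(x,l)=xe^l$, shows that $X_0e^L$ is a controlled solution. If $X$ is any controlled solution, apply the theorem to $(X,L)$ with $Y=(X,1)^\top$ and $f(x,l)=xe^{-l}$. All terms cancel, so $Xe^{-L}$ is constant. ∎

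This is the formula for $\ln X_T$ on which the robust criterion of [21] rests. By Remark 2.5, it covers every portfolio admissible there.

**Remark 3.2.** Let $\sigma>0$ be constant, and let $\pi\in\mathcal K^p$ have a forward trace. The long-only, unlevered portfolio $\bar\pi=(\pi\vee0)\wedge1$ satisfies $D\bar\pi_t=1_{\{0<\pi_t<1\}}D\pi_t$. So it lies in $\mathcal K^p$ and has trace $1_{\{0<\pi<1\}}D^-\pi$. Twice differentiable portfolios are not stable in this way. For instance, $\bar\pi_t=(W_{t+h}\vee0)\wedge1$ is covered by Corollary 3.1, although $\bar\pi_t\notin\mathbb D^{2,2}$ for every $t$.

## 4. Sharpness of the hypotheses

Let $\|F\|_{\theta,\ell}=\|(1-\mathsf L)^{\theta/2}F\|_\ell$ for $0<\theta<1$, where $\mathsf L$ is the Ornstein–Uhlenbeck generator.

**Theorem 4.1.** *Let $d=m=1$ and $h>0$. Each of the two classes below contains a forward integrable process $u$ with continuous paths such that $X=\int u\,d^-W$ is continuous but $Xu$ is not forward integrable. Thus (1.1) fails for $f(x)=x^2$.*

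*(a) The process $u$ is bounded, each $u_t$ is a smooth random variable, and $\sup_t\|u_t\|_{\theta,\ell}<\infty$ for all $\theta<1$ and $1<\ell<\infty$. Its forward trace exists and is zero, and $X_t=\delta(u1_{[0,t]})$.*

*(b) Each $u_t$ is an $\mathcal F_{t+h}$-measurable element of the first Wiener chaos, and $\sup_t\|u_t\|_2<\infty$. In particular, $u\in L^\ell([0,T];\mathbb D^{k,\ell})$ for all $k$ and $\ell<\infty$.*

In (a), the only missing hypothesis of Theorem 2.8 is the integrability in time of the full first derivative. In (b), only the trace is missing.

## 5. Conclusion

For $p>2$, one Malliavin derivative gives the Skorohod integral a rough path structure. Together with a forward trace, it gives an Itô calculus that is closed under integration and smooth changes of variables. We have not treated the endpoint $p=2$. We also do not know whether Theorem 2.8 holds for all $f\in C^2$ without time regularity of $u$.

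## Appendix A. Auxiliary results

Let $\beta$ be an $N$-dimensional Brownian motion on $[0,1]$. For a polynomial $F$ on $\mathbb R^N$ with values in a Euclidean space $E$, put $F^\tau=\mathbb E[F(\beta_1)\mid\beta_\tau]$. This is a martingale, and $dF^\tau=(\nabla F)^\tau d\beta_\tau$. Write $\|F\|_\ell=\|F(\beta_1)\|_\ell$ and $\delta_i=x_i-\partial_i$. Gaussian integration by parts gives

$$(\delta_iF)^\tau=\beta^i_\tau F^\tau-\tau(\partial_iF)^\tau,\qquad\mathbb E\big[\varphi(\beta_\tau)(\delta_iF)^\tau\big]=\tau\,\mathbb E\big[\partial_i\varphi(\beta_\tau)F^\tau\big]\tag{A.1}$$

for polynomials $\varphi$. For integers $k\ge0$ define

$$Q_k(F)=\Big(\int_0^1(1-\tau)^k|F^\tau|^2d\tau\Big)^{1/2},\qquad M_k(F)=\sup_{\tau\le1}(1-\tau)^{k/2}|F^\tau|.$$

**Lemma A.1.** *Let $1<\ell<\infty$ and $k\ge0$. With constants depending only on $k$ and $\ell$:*

*(i) $\|M_k(\nabla^kF)\|_\ell+\|Q_k(\nabla^{k+1}F)\|_\ell\le C\|F\|_\ell$.*

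*(ii) If $\Theta=\sum_i\delta_iU_i$ for $E$-valued polynomials $U=(U_i)_{i\le N}$, then $\|Q_k(\nabla^k\Theta)\|_\ell\le C\|U\|_\ell$.*

*Proof.* For $k=0$, (i) consists of the Doob and Burkholder–Davis–Gundy (BDG) inequalities for Hilbert-valued martingales.

Next consider (ii) for $k=0$. By (A.1), $\Theta^\tau$ is the Skorohod integral with respect to $\beta$ of $s\mapsto U^\tau1_{\{s\le\tau\}}$. Regard both as functions of $\tau$, that is, as elements of $L^2([0,1];E)$. The norm of the integrand is at most $M_0(U)$. The norm of its Malliavin derivative is at most $Q_0(\nabla U)$. Now apply (2.1) and (i).

To raise $k$, consider the martingale $\mathsf N_\tau=(F^{\tau\wedge s})_{s\in[0,1]}$ in $L^2((1-s)^kds;E)$. We have $|\mathsf N_1|=Q_k(F)$ and $|\mathsf N_\tau|^2\ge(1-\tau)^{k+1}|F^\tau|^2/(k+1)$. Its total quadratic variation is $Q_{k+1}(\nabla F)^2/(k+1)$. The Doob and BDG inequalities give

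$$\|M_{k+1}(F)\|_\ell+\|Q_{k+1}(\nabla F)\|_\ell\le C\|Q_k(F)\|_\ell.$$

Both assertions follow by induction. ∎

In the next two lemmas, $q>2$, and $x$, $z$, $\mathbb X$ are continuous and satisfy

$$\mathbb X_{s,t}-\mathbb X_{s,r}-\mathbb X_{r,t}=x_{s,r}\otimes z_{r,t}.\tag{A.2}$$

The first is a form of the usual dyadic bound [13, Chapter 4]. Given a continuous strictly increasing clock on $[0,T]$, let $\Delta_n$ be the partition into $2^n$ intervals of equal clock length. Put

$$N_q(\Xi)=\sum_{n\ge0}\Big(\sum_{[s,t]\in\Delta_n}|\Xi_{s,t}|^q\Big)^{1/q}.$$

**Lemma A.2.** *We have $[z]_q\le2N_q(z)$ and $[\mathbb X]_{q/2}\le2N_{q/2}(\mathbb X)+4N_q(x)N_q(z)$.*

*Proof.* By continuity, it suffices to consider partitions with dyadic endpoints. Split each of their intervals $J$ into dyadic pieces, at most two from each generation. Then $|z_J|\le\sum|z_I|$ and, by (A.2), $|\mathbb X_J|\le\sum|\mathbb X_I|+\sum|x_I|\sum|z_I|$, where the sums run over the pieces $I$. Apply Minkowski's inequality over generations, and the Cauchy–Schwarz inequality to the product. ∎

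Call $\Xi$ *negligible* if $\sum|\Xi_{s,t}|\to0$ as the mesh of the partition tends to zero. The following is the standard rough integration estimate; see [11], [8, Chapter 4] and [9].

**Lemma A.3.** *Let $[x]_q$, $[z]_q$ and $[\mathbb X]_{q/2}$ be finite. Let $Y,Y'$ be continuous and put $R_{s,t}=Y_{s,t}-Y'_sx_{s,t}$. Suppose $[Y']_\gamma+[R]_\varrho<\infty$, where $1/\varrho+1/q>1$ and $1/\gamma+2/q>1$. Then the sums of $\Xi_{s,t}=Y_sz_{s,t}+Y'_s\mathbb X_{s,t}$ converge to the increments of a continuous path $I$, and*

$$|I_{s,t}-\Xi_{s,t}|\le C\big([R]_\varrho[z]_q+[Y']_\gamma[\mathbb X]_{q/2}\big),$$

*with variations taken over $[s,t]$. The left side is negligible.*

It is the sewing lemma applied to $\Xi_{s,t}-\Xi_{s,r}-\Xi_{r,t}=-R_{s,r}z_{r,t}-Y'_{s,r}\mathbb X_{r,t}$. Taking $s=0$ and $I_0=0$ gives

$$\sup_t|I_t|\le C\big(|Y_0|+|Y'_0|+[Y']_\gamma+[R]_\varrho\big)\big([z]_q+[\mathbb X]_{q/2}\big).\tag{A.3}$$

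If $z$ is absolutely continuous and $\mathbb X_{s,t}=\int_s^tx_{s,r}\otimes dz_r$, then $\mathbb X$ is negligible and $I=\int Ydz$.

## Appendix B. Proofs of the main results

Call a process *elementary* if it is a finite sum of terms $F1_{(a,b]}$, where the entries of $F$ are polynomials in Wiener integrals. Elementary processes are dense in $\mathcal K^p$.

### B.1. Proof of Theorem 2.2

**Step 1: reduction to finite dimension.** For a fixed partition, both sides are continuous in $u$ and $v$. So we may assume that $u,v$ are elementary, vanish after $t_n$, and have norm one.

Put $I_{n+1}=(t_n,\infty)$. Choose orthonormal $e_1,\dots,e_N\in H$, each supported in a single interval $I_{k(i)}$, such that

$$u=\sum_iu_i(x)e_i,\qquad v=\sum_iv_i(x)e_i,\qquad x_i=W(e_i),$$

with polynomials $u_i,v_i$. We regard $u$ and $v$ as maps from $\mathbb R^N$ to $\mathbb R^N$, and realize $x$ as $\beta_1$. By Minkowski's inequality, $u$, $v$, $\nabla u$ and $\nabla v$ have $L^p$ norm at most one.

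Write $i\prec j$ if $k(i)<k(j)$. The sum to be estimated is

$$B=\sum_jX_j\zeta_j,\qquad X_j=\sum_{i\prec j}\delta_iu_i,\qquad\zeta_j=\delta_jv_j.$$

Let $\ell=p/(p-2)$. By duality, it suffices to prove $|\mathbb E[BG]|\le C_p$ for polynomials $G$ with $\|G\|_\ell=1$.

**Step 2: preliminary bounds.** Let $\Theta=(\partial_jX_j)_{j\le N}$. The operators $\partial_j$ and $\delta_i$ commute for $i\ne j$. Hence $\Theta=\sum_i\delta_iU_i$ with $U_i=(1_{\{i\prec j\}}\partial_ju_i)_j$. Since $|U|\le|\nabla u|$, Lemma A.1(ii) gives

$$\|Q_a(\nabla^a\Theta)\|_p\le C,\qquad a=0,1,2.\tag{B.1}$$

The variable $X_j$ depends only on $k=k(j)$; call it $X^{(k)}$. Let $\Lambda$ be one of the sublinear functionals $M_a(\nabla^a\,\cdot)$, $a\le2$, or $Q_0(\nabla\,\cdot)$. Put $c_k=\|u1_{[0,t_{k-1}]}\|_{\mathcal K}^2\le1$. Lemma A.1(i) and (2.2) give

$$\|\Lambda(X^{(k)})-\Lambda(X^{(l)})\|_p\le C|c_k-c_l|^{1/2},\qquad X^{(1)}=0.$$

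Interpolate linearly between the nodes $c_k$ and apply Kolmogorov's criterion, using $p>2$. This yields

$$\Big\|\max_jM_a(\nabla^aX_j)\Big\|_p+\Big\|\max_jQ_0(\nabla X_j)\Big\|_p\le C.\tag{B.2}$$

Finally, put $v^{(k)}=(v_i)_{k(i)=k}$ and $\Gamma=(\sum_kM_0(\nabla v^{(k)})^2)^{1/2}$. The Minkowski and Doob inequalities give

$$\|\Gamma\|_p^2\le C\sum_k\|v1_{I_k}\|_{\mathcal K}^2\le C.\tag{B.3}$$

**Step 3: interpolation.** Define

$$\Phi(\tau)=\sum_j\mathbb E\big[X_j^\tau\zeta_j^\tau G^\tau\big],$$

so that $\Phi(1)=\mathbb E[BG]$. By the classical Itô formula, differentiating in $\tau$ puts a contracted pair of gradients on two of the three factors, in each of the three possible ways.

Both $X_j$ and $\zeta_j$ are centred, so $\Phi(0)=0$. Moreover, $\mathbb E\,\partial_i\zeta_j=1_{\{i=j\}}\mathbb Ev_j$. Thus $\Phi'(0)=\mathbb EG\sum_j\mathbb E\Theta_j\,\mathbb Ev_j=0$, because $\Theta$ is centred. Taylor's formula gives

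$$\mathbb E[BG]=\int_0^1(1-\tau)\Phi''(\tau)\,d\tau,\qquad\Phi''=J_{220}+J_{022}+J_{202}+2J_{121}+2J_{211}+2J_{112}.$$

Here

$$J_{abc}(\tau)=\sum_j\mathbb E\big[(\nabla^aX_j)^\tau*(\nabla^b\zeta_j)^\tau*(\nabla^cG)^\tau\big],$$

and $*$ denotes the full contraction in which each derivative index is shared by two different factors. Such a contraction is bounded by the product of the three Hilbert–Schmidt norms.

Reversing the order of the intervals and exchanging $u$ and $v$ leaves $B$ unchanged, and Step 2 remains valid. This turns $J_{202}$ and $J_{211}$ into $J_{022}$ and $J_{121}$. It therefore suffices to treat

$$b=2,\ a+c=2,\qquad\text{and}\qquad(a,b,c)=(1,1,2).$$

**Step 4: integration by parts.** We have

$$\partial_k\zeta_j=\delta_j\partial_kv_j+1_{\{k=j\}}v_j,\qquad\partial_k\partial_l\zeta_j=\delta_j\partial_k\partial_lv_j+1_{\{k=j\}}\partial_lv_j+1_{\{l=j\}}\partial_kv_j.$$

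In the term containing $\delta_j$, use (A.1) to move $\partial_j$ onto $X_j$ or onto $G$. In the other terms, the indicator forces an index on $X_j$ or on $G$ to equal $j$. Since $\partial_jX_j=\Theta_j$, the Cauchy–Schwarz inequality in $j$ gives

$$|J_{abc}|\le2\,\mathbb E[R_1+R_2+R_3+R_4],$$

where, with all factors evaluated at $\tau$,

$$\begin{aligned}R_1&=|\nabla^a\Theta|\,|\nabla^bv|\,|\nabla^cG|,&R_2&=\Big(\sum_j|\nabla^aX_j|^2|\nabla^bv_j|^2\Big)^{1/2}|\nabla^{c+1}G|,\\R_3&=|\nabla^{a-1}\Theta|\,|\nabla^{b-1}v|\,|\nabla^cG|,&R_4&=\max_j|\nabla^aX_j|\,|\nabla^{b-1}v|\,|\nabla^cG|.\end{aligned}$$

The term $R_3$ is absent if $a=0$, and $R_4$ is absent if $c=0$.

**Step 5: distributing the weight.** Put $\bar R_i=\int_0^1(1-\tau)R_i\,d\tau$, and use the Cauchy–Schwarz inequality in $\tau$. If $b=2$, then $a+c=2$, and

$$\begin{aligned}\bar R_1&\le Q_a(\nabla^a\Theta)\;Q_0(\nabla^2v)\;M_c(\nabla^cG),\\\bar R_2&\le\max_jM_a(\nabla^aX_j)\;Q_0(\nabla^2v)\;Q_c(\nabla^{c+1}G).\end{aligned}$$

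If $(a,b,c)=(1,1,2)$, then

$$\begin{aligned}\bar R_1&\le Q_1(\nabla\Theta)\;M_0(\nabla v)\;Q_1(\nabla^2G),\\\bar R_2&\le\max_jQ_0(\nabla X_j)\;\Gamma\;Q_2(\nabla^3G).\end{aligned}$$

In all cases $a+c-1\le2$, so

$$\begin{aligned}\bar R_3&\le Q_{a-1}(\nabla^{a-1}\Theta)\;M_0(\nabla^{b-1}v)\;M_c(\nabla^cG),\\\bar R_4&\le\max_jM_a(\nabla^aX_j)\;M_0(\nabla^{b-1}v)\;Q_{c-1}(\nabla^cG).\end{aligned}$$

In each of these six products, the first factor is bounded in $L^p$ by (B.1) or (B.2). The second is bounded in $L^p$ by (B.3), or by Lemma A.1(i) applied to $v$ or $\nabla v$. The third is bounded in $L^\ell$ by Lemma A.1(i). Since $2/p+1/\ell=1$, Hölder's inequality completes the proof. ∎

### B.2. Proof of Theorem 2.3

We first prove the uniform bounds in a form that also serves Proposition 2.9.

**Lemma B.1.** *Let $u\in\mathcal K^p$, $\varepsilon>0$ and $2<q<p\wedge3$. Let $(V_s)_{s\le T}$ be a measurable family in $\mathcal K^p$, with $V_s$ supported in $(s,s+\varepsilon]$. Suppose $\nu(s)=\varepsilon^{-1/2}\|V_s\|_{\mathcal K}$ is square integrable. Put*

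$$Z_t=\frac1\varepsilon\int_0^t\delta(V_s)\,ds,\qquad\mathbb Z_{s,t}=\int_s^tS^u_{s,r}\otimes dZ_r.$$

*Then, with constants independent of $\varepsilon$,*

$$\|Z_{s,t}\|_p\le C\|\nu\|_{L^2(s,t)},\qquad\|\mathbb Z_{s,t}\|_{p/2}\le C\|u1_{(s,t]}\|_{\mathcal K}\|\nu\|_{L^2(s,t)},\tag{B.4}$$

$$\big\|[Z]_q\big\|_q\le C\|\nu\|_{L^2},\qquad\big\|[\mathbb Z]_{q/2}\big\|_{q/2}\le C\|u\|_{\mathcal K}\|\nu\|_{L^2}.\tag{B.5}$$

*Proof.* For a Borel set $J$ put $V^J=\varepsilon^{-1}\int_JV_s\,ds$. At time $r$, only the values $s\in[r-\varepsilon,r)$ contribute. The Cauchy–Schwarz inequality therefore gives $\|V^J\|_{\mathcal K}\le\|\nu\|_{L^2(J)}$. Since $Z_{s,t}=\delta(V^{(s,t]})$, the first bound follows.

For the second, restrict $u$ and the family $V$ to $(s,t]$, so that we may take $(s,t)=(0,T)$. With $I_k=(k\varepsilon,(k+1)\varepsilon]$,

$$\mathbb Z_{0,T}=\sum_kS^u_{k\varepsilon}\otimes\delta(V^{I_k})+\sum_k\int_{I_k}S^u_{k\varepsilon,r}\otimes dZ_r.$$

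By (2.2), the last sum has norm at most

$$C\sum_k\|u1_{I_k}\|_{\mathcal K}\,\varepsilon^{-1/2}\int_{I_k}\nu\le C\|u\|_{\mathcal K}\|\nu\|_{L^2}.$$

The process $V^{I_k}$ is supported in $I_k\cup I_{k+1}$. Hence the even terms of the first sum form an iterated sum as in Theorem 2.2, for the partition $0,2\varepsilon,4\varepsilon,\dots$. The integrands are $u$ and $V^J$, where $J$ is the union of the even intervals. The odd terms are treated in the same way with $0,\varepsilon,3\varepsilon,\dots$. This proves (B.4).

For (B.5), normalize $\|u\|_{\mathcal K}=\|\nu\|_{L^2}=1$ and use the clock $t/T+\|u1_{[0,t]}\|_{\mathcal K}^2+\int_0^t\nu^2$. By (2.2) and (B.4), the $n$th terms of $N_q(S^u)$ and $N_q(Z)$ have $L^q$ norm at most $C2^{n(1/q-1/2)}$. The $n$th term of $N_{q/2}(\mathbb Z)$ has $L^{q/2}$ norm at most $C2^{n(2/q-1)}$. These bounds are summable, and Lemma A.2 applies. ∎

Now take $V_s=v_s1_{(s,s+\varepsilon]}$. Then $Z=S^{v,\varepsilon}$, and $\nu(s)=\|v_s\|_{1,p}$ does not depend on $\varepsilon$. This gives the uniform bounds in (iv).

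Suppose that $u$ and $v$ are elementary. Each coordinate of $S^u$ or $S^v$ is a finite sum of terms $Fz_t$, with $F$ a polynomial random variable and $z_t=\int_0^t1_{(a,b]}dy$. Here $y$ is a coordinate of $W$ or the primitive of a deterministic $L^2$ function. The process $S^{v,\varepsilon}$ is obtained by replacing $dy_r$ with $\varepsilon^{-1}y_{r,r+\varepsilon}\,dr$.

The processes $z$ are adapted, and the factors $F$ come out of all sums and regularized integrals. For two such processes $z,\tilde z$, the Riemann sums and the regularized integrals converge to the Itô integral $\int_s^tz_{s,r}\,d\tilde z_r$ in every $L^\ell$, by the stochastic Fubini theorem and BDG. Thus $\mathbb S^{u,v,\varepsilon}_{s,t}$ and the sums in (i) have a common limit in $L^{p/2}$, and $S^{v,\varepsilon}_{s,t}\to S^v_{s,t}$ in $L^p$. The Itô product rule gives the second identity in (ii).

By Theorem 2.2, (B.4) and density, these statements hold for all $u,v\in\mathcal K^p$ and each fixed $s<t$.

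It remains to obtain convergence in variation. The difference $\mathbb S^{u,v,\varepsilon}-\mathbb S^{u,v,\varepsilon'}$ satisfies (A.2) with $x=S^u$ and $z=S^{v,\varepsilon}-S^{v,\varepsilon'}$. Use the clock of Lemma B.1, which is independent of $\varepsilon$. In $N_q(z)$ and $N_{q/2}(\mathbb S^{u,v,\varepsilon}-\mathbb S^{u,v,\varepsilon'})$, each term tends to zero in the relevant norm as $\varepsilon,\varepsilon'\to0$. The terms are dominated by the geometric sequences above. By Lemma A.2, both families are Cauchy in the norms of (iii). Their limits are continuous and inherit the bounds and (A.2). This proves (i)–(iv). ∎

### B.3. Proofs of the results in Section 2.3

Write $S=S^u$, $S^\varepsilon=S^{u,\varepsilon}$, $\mathbb S=\mathbb S^{u,u}$ and $\mathbb S^\varepsilon=\mathbb S^{u,u,\varepsilon}$.

A controlled process has finite $q$-variation for all $q>2$. Adding a continuous path of finite variation preserves the class. So does composition with a function $g$ whose gradient is locally $\alpha$-Hölder, $\alpha\le1$. Indeed, the derivative $\nabla g(Y)Y'$ has finite $\gamma\vee(q/\alpha)$-variation. The remainder is at most $C(|R^Y_{s,t}|+|Y_{s,t}|^{1+\alpha})$, and $q/(1+\alpha)<2$ for $q$ close to $2$. In particular, products of controlled processes are controlled.

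**Proof of Proposition 2.7.** Choose $q>2$ so close to $2$ that Lemma A.3 applies. By (2.3),

$$\frac1\varepsilon\int_0^tY_su_sW_{s,s+\varepsilon}\,ds=\int_0^tY\,dS^\varepsilon+\int_0^tY\,D^\varepsilon u\,ds.$$

The last term converges uniformly in probability by Definition 2.4. Apply (A.3) with $x=S$, $z=S^\varepsilon-S$ and $\mathbb X=\mathbb S^\varepsilon-\mathbb S$. It gives

$$\sup_t\Big|\int_0^tY\,dS^\varepsilon-\int_0^tY\,d\mathbf S^u\Big|\le C(\omega)\big([S^\varepsilon-S]_q+[\mathbb S^\varepsilon-\mathbb S]_{q/2}\big),$$

with $C(\omega)$ finite and independent of $\varepsilon$. The right side tends to zero in probability by Theorem 2.3. By Lemma A.3, the remainder of the integral is $Y'_s\mathbb S_{s,t}$ plus terms of finite $1$-variation. ∎

**Proof of Theorem 2.8.** We may assume $\alpha\le1$. Put $K=A+\int YD^-u\,ds$, and write $\simeq$ for equality up to negligible terms. By Proposition 2.7, $X$ is controlled with derivative $Y$. Taking $q<2+\alpha$ close to $2$, we have

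$$X_{s,t}\simeq Y_sS_{s,t}+Y'_s\mathbb S_{s,t}+K_{s,t},\qquad X_{s,t}^{\otimes2}\simeq(Y_sS_{s,t})^{\otimes2},\qquad|X_{s,t}|^{2+\alpha}\simeq0.$$

The process $\hat Y=\nabla f(X)Y$ is controlled, with $\hat Y'=\nabla^2f(X)(Y\cdot,Y\cdot)+\nabla f(X)Y'$. Taylor's formula and the second identity in Theorem 2.3(ii) give

$$f(X_t)-f(X_s)\simeq\hat Y_sS_{s,t}+\hat Y'_s\mathbb S_{s,t}+\nabla f(X_s)K_{s,t}+\frac12\operatorname{tr}\Big(\nabla^2f(X_s)Y_s\Big(\int_s^tuu^\top dr\Big)Y_s^\top\Big).$$

Sum over a partition, let the mesh tend to zero, and apply Proposition 2.7 to $\hat Y$. ∎

**Proof of Proposition 2.9.** Since $X$ is continuous, we may assume that $f$ has compact support. Put $g=\nabla f$, and keep $X$ constant after $T$.

Apply Lemma B.1 to $V_s=(u-u_s)1_{(s,s+\varepsilon]}$. Then $dZ_s=\varepsilon^{-1}S_{s,s+\varepsilon}\,ds-dS^\varepsilon_s$ and $\|\nu\|_{L^2}=O(\varepsilon^\eta)$. In probability, therefore,

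$$[Z]_q+[\mathbb Z]_{q/2}=O(\varepsilon^\eta),\qquad[Z]_1=O(\varepsilon^{\eta-1/2}).$$

Fix $0<\alpha<\eta\wedge1$, and let $g_\varepsilon$ be a mollification of $g$ at scale $\varepsilon^{1/2}$. Then $\|g-g_\varepsilon\|_\infty\le C\varepsilon^{1/2}$ and $\|g_\varepsilon\|_{C^{1,\alpha}}\le C\varepsilon^{-\alpha/2}$. Use the bound on $[Z]_1$ for $g-g_\varepsilon$, and (A.3) for $g_\varepsilon$. This gives, in probability,

$$\sup_t\Big|\int_0^tg(X)\,dZ\Big|=O(\varepsilon^\eta)+O(\varepsilon^{\eta-\alpha/2})\to0.$$

Together with (2.3) and Definition 2.4, it follows that

$$\frac1\varepsilon\int_0^tg(X_s)\big(X_{s,s+\varepsilon}-u_sW_{s,s+\varepsilon}\big)ds\to\int_0^tg(X)\,dA$$

uniformly in probability.

Next, by (2.2), $\mathbb E\,\varepsilon^{-1}\int_0^T|S^u_{s,s+\varepsilon}||S^v_{s,s+\varepsilon}|\,ds\le C\|u\|_{\mathcal K}\|v\|_{\mathcal K}$. Approximation by elementary processes then gives $\varepsilon^{-1}\int_0^tX_{s,s+\varepsilon}^{\otimes2}\,ds\to\int_0^tuu^\top ds$, uniformly in probability. For a continuous process with this covariation and $f\in C^2$, the formula of [19] states that

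$$\frac1\varepsilon\int_0^tg(X_s)X_{s,s+\varepsilon}\,ds\to f(X_t)-f(X_0)-\frac12\int_0^t\operatorname{tr}\big(\nabla^2f(X)uu^\top\big)ds$$

in the same sense. Subtracting the two limits proves the claim. ∎

**Proof of Theorem 2.10.** Put $K=A+\int D^-u\,ds$ and $X=S+K$. Define

$$\mathbb X_{s,t}=\mathbb S_{s,t}+\int_s^tS_{s,r}\otimes dK_r+\int_s^tK_{s,r}\otimes dX_r,$$

using Riemann–Stieltjes integrals. Then $\mathbf X=(X,\mathbb X)$ is a rough path of finite $q$-variation, $2<q<3$, and $\mathbb X-\mathbb S$ is negligible. For controlled $Y$, Proposition 2.7 gives

$$\int F(Y)u\,d^-W+\int F(Y)\,dA=\int F(Y)\,d\mathbf X.$$

It also shows that any controlled solution admits the derivative $F(Y)$, with a remainder of finite $q/2$-variation. For $F\in C_b^3$, the equation $dY=F(Y)\,d\mathbf X$, $Y_0=\xi$, has exactly one solution in this class, and it depends measurably on the data; see [9] and [8, Chapter 8]. That solution is controlled by $S$. ∎

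### B.4. Proof of Theorem 4.1

For $0<\varepsilon\le1$, write $Z^\varepsilon_t=\varepsilon^{-1}\int_0^tu_sW_{s,s+\varepsilon}\,ds$, and let $X$ denote its limit.

**Lemma B.2.** *Let $J\subset(0,T)$ be an open interval, $0<\kappa<1/2$ and $K>0$. There are $\varepsilon_*<\kappa$ and a continuous process $u\in\bigcap_p\mathcal K^p$, supported in $J$ and having a forward trace, such that*

$$\big\|\sup_t|u_t|\big\|_2\le\kappa,\qquad\sup_\varepsilon\big\|\sup_t|Z_t^\varepsilon|\big\|_2\le\kappa,\qquad\mathbb P\Big(\Big|\int_0^TX\,dZ^{\varepsilon_*}\Big|>K\Big)\ge\frac12.$$

*One can require in addition either of the following.*

*(a) The variables $u_t$ are smooth, with uniformly bounded derivatives $Du_t$. Moreover $|u|\le\kappa$, $\|u_t\|_{1-\kappa,1/\kappa}\le\kappa$, and $|D^\varepsilon u|\le\kappa$ for all $\varepsilon$, with $D^\varepsilon u=0$ for small $\varepsilon$.*

*(b) Each $u_t$ is an $\mathcal F_{t+h}$-measurable element of the first chaos.*

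*Proof.* Choose $\varphi,\psi\in C_c^\infty(J)$ with $|\varphi|,|\psi|\le\kappa/4$ and $\int\psi\,d\varphi\ge100(K+1)$. A cutoff times $\sin Nt$ and $\cos Nt$, with $N$ large, will do. Constants below may depend on $\varphi$ and $\psi$. Let $\eta$ be small and put $\varepsilon_*=\eta^2$.

In both cases we will have

$$X=P+\sum_iF_iS^{v_i},\qquad Z^\varepsilon=P^\varepsilon+\sum_iF_iS^{v_i,\varepsilon},$$

with at most four terms, $|F_i|\le1$, and $[P]_1+[P^\varepsilon]_1\le C$. Put $\vartheta=\sum_i\|v_i\|_{\mathcal K}$, computed with $p=4$. Theorem 2.3 and integration by parts give

$$\big\|\sup_t|Z^\varepsilon_t-P^\varepsilon_t|\big\|_2\le C\vartheta,\qquad\mathbb E\Big|\int_0^TX\,dZ^\varepsilon-\int_0^TP\,dP^\varepsilon\Big|\le C(\vartheta+\vartheta^2).\tag{B.6}$$

*Case (b).* Take $u_t=\varphi'(t)W_{t,t+\eta}+\psi'(t)W_{t,t+\eta^3}$, with $\eta\le h$. By (2.3), the decomposition holds with the single term $v_1=u$, $F_1=1$, and

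$$P=\varphi+\psi,\qquad P^\varepsilon=\Big(1\wedge\frac\eta\varepsilon\Big)\varphi+\Big(1\wedge\frac{\eta^3}\varepsilon\Big)\psi.$$

As $\eta\to0$, both $\vartheta$ and $\|\sup|u|\|_2$ tend to zero, and $\int P\,dP^{\varepsilon_*}\to\int\psi\,d\varphi$. Now use (B.6).

*Case (a).* Put $\rho(t)=\sqrt2\sin(t/\eta)1_{[0,T+1]}(t)$ and $\xi=W(\rho)$. Let $\xi_t=\xi-W(\rho1_{(t,t+\sqrt\eta]})$. For $\lambda\ge1$ define

$$u^{\varphi,\eta}_t=\lambda^{-1}\varphi'(t)\rho(t)\sin(\lambda\xi_t),\qquad w_t=\lambda^{-1}\varphi'(t)\rho(t)\sin(\lambda\xi).$$

Then $|u^{\varphi,\eta}|\le C/\lambda$ and $|Du^{\varphi,\eta}_t|_H\le C$. The interpolation inequality $\|F\|_{\theta,\ell}\le C\|F\|_\ell^{1-\theta}\|F\|_{1,\ell}^\theta$ gives $\|u_t^{\varphi,\eta}\|_{\theta,\ell}\le C\lambda^{\theta-1}$, uniformly in $\eta$.

The derivative $D_ru_t^{\varphi,\eta}$ vanishes for $r\in(t,t+\sqrt\eta]$, and every integral of $\rho$ over an interval is $O(\eta)$. Hence $D^\varepsilon u^{\varphi,\eta}=0$ for $\varepsilon\le\sqrt\eta$, and $|D^\varepsilon u^{\varphi,\eta}|\le C\sqrt\eta$ for all $\varepsilon$. Also $\|u^{\varphi,\eta}-w\|_{\mathcal K}\le C\lambda\eta^{1/4}$.

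Direct computation gives

$$S^{w,\varepsilon}=\sin(\lambda\xi)\,S^{\varphi'\rho/\lambda,\varepsilon}-\cos(\lambda\xi)\,m^\varepsilon,$$

where

$$m^\varepsilon_t=\int_0^t\frac{\varphi'(s)}\varepsilon\int_0^\varepsilon\Big(\cos\frac r\eta-\cos\frac{2s+r}\eta\Big)dr\,ds=\frac{\sin(\varepsilon/\eta)}{\varepsilon/\eta}\,\varphi(t)+O(\eta).$$

The error is uniform in $t$ and $\varepsilon$, and $[m^\varepsilon]_1\le C$. The same formulae hold for $S^w$, with $\varepsilon=0$.

Take $u=u^{\varphi,\eta}+u^{\psi,\eta^3}$, and let $c_1,c_2$ be the two variables $\cos(\lambda\xi)$. We obtain the required decomposition with $\vartheta\le C(\lambda^{-1}+\lambda\eta^{1/4})$. Here $P^\varepsilon$ collects the two terms $-c_im^\varepsilon$ and $\int D^\varepsilon u\,ds$. As $\eta\to0$, uniformly in $(t,\omega)$,

$$P=-c_1\varphi-c_2\psi+o(1),\qquad P^{\varepsilon_*}=-c_1\varphi+o(1),\qquad\sup_\varepsilon|P^\varepsilon|\le\kappa/2+o(1).$$

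Since the variations are bounded, $\int P\,dP^{\varepsilon_*}=c_1c_2\int\psi\,d\varphi+o(1)$.

For small $\eta$, both Gaussian variables $\xi$ have variance at least one. For large $\lambda$, each $\lambda\xi$ is then nearly uniform modulo $2\pi$, so $\mathbb P(|c_1c_2|\ge1/100)\ge3/4$. Choose $\lambda$ large, then $\eta$ small, and use (B.6). ∎

To prove the theorem, take disjoint intervals $J_1<J_2<\cdots$ in $(0,T)$. We choose processes $u^n$ recursively, all of type (a) or all of type (b), together with numbers $\varepsilon_n$. Set $\varepsilon_0=1/2$. A superscript $<n$ refers to $\sum_{l<n}u^l$.

By Proposition 2.7, $G_n^\varepsilon=\int_0^TX^{<n}\,dZ^{<n,\varepsilon}$ converges in probability as $\varepsilon\to0$. Choose $\kappa_n\le2^{-n}\varepsilon_{n-1}$ and $K_n$ such that $\mathbb P(|G_n^\varepsilon|>K_n)\le1/4$ for all $\varepsilon<\kappa_n$. Let $u^n$ and $\varepsilon_n$ be given by Lemma B.2 for $J_n$, $\kappa_n$ and $K_n+n$.

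Put $u=\sum_nu^n$. Since $\sum\kappa_n<\infty$, this process is continuous and forward integrable, and its integral $X=\sum X^n$ is continuous. It has the regularity stated in (a) or (b). In case (a), dominated convergence shows that the trace is zero, and the closedness of $\delta$ gives $X_t=\delta(u1_{[0,t]})$.

Finally,

$$\int_0^TX\,dZ^{\varepsilon_n}=G_n^{\varepsilon_n}+\int_0^TX^n\,dZ^{n,\varepsilon_n}+X_T^{<n}Z_T^{n,\varepsilon_n}+\sum_{l>n}\int_0^TX\,dZ^{l,\varepsilon_n}.$$

The third term tends to zero in probability. So does the fourth, because it is bounded by

$$2T\sup|X|\sup_{[0,T+1]}|W|\;\varepsilon_n^{-1}\sum_{l>n}\sup|u^l|,$$

and $\varepsilon_n^{-1}\sum_{l>n}\kappa_l\le2^{-n}$. The sum of the first two terms exceeds $n$ in absolute value with probability at least $1/4$. Hence the regularized integrals of $Xu$ are not bounded in probability as $\varepsilon\to0$, and $Xu$ is not forward integrable. ∎
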